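# Vanishing Virtual Control: Polynomial Exact Penalties for Randomly Perturbed Non-convex Optimal Control Problems of Fixed Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Successive convexification relaxes nonlinear dynamics by a penalized virtual control. This paper bounds the penalty weight needed to make the virtual control vanish at the global optimum. We consider bounded discrete-time problems of fixed state and control dimensions, with a horizon longer than a constant that depends on the state dimension. The dynamics and cost have Lipschitz derivatives, the state Jacobian has a bounded inverse, and the path constraints are Lipschitz. The input matrices, dynamic offsets, linear costs and constraint bounds receive independent uniform perturbations of size $\sigma$.

We prove that, with probability at least $1-\eta$, a weight polynomial in the horizon, the number of constraints, the data bounds, $1/\sigma$ and $1/\eta$ is globally exact for the perturbed problem. Stability, controllability and constraint qualifications are not assumed. If the boundary sets are convex and each path constraint is convex or has a Lipschitz gradient, a variant of successive convexification decides feasibility with probability at least $1-2\eta$. In the feasible case it approaches the global solution to within $\epsilon$, using polynomially many convex subproblems times $\log(1/\epsilon)$. Examples show that the input matrices must be perturbed, and that the perturbed constraints need not satisfy a polynomial error bound.

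## 1. Introduction

The `SCvx` algorithm of Mao, Szmuk, Xu and Açıkmeşe [18, 19] treats a non-convex optimal control problem through a sequence of convex subproblems. To keep these feasible, it adds a *virtual control* to the dynamics and a *virtual buffer zone* to the path constraints, and charges for both with a weight $\lambda$. The function being minimized is therefore a penalized cost. Its minimizer can be flown only if the virtual terms are zero.

How large must $\lambda$ be? The exactness theorem in [19], which rests on [13], compares $\lambda$ with Lagrange multipliers that are not known in advance. In practice a large constant is chosen, and it is raised if virtual control remains [17]. Later work corrects the convergence proof [16], updates the weight through an augmented Lagrangian [20], and treats continuous time [6]. These analyses concern stationary points, and they do not bound the weight in terms of the horizon.

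In general, a finite exact weight exists when the optimal value is *calm* under perturbation of the constraints [7]. For inequality constraints, calmness holds for almost every right-hand side by monotonicity [11]. Dynamics are equalities, and no monotonicity is available for them. Arguments based on Sard's theorem give constraint qualifications for almost every sufficiently smooth or semialgebraic problem [5, 22], but they give no polynomial bound. Polynomial bounds on conditioning after a small random perturbation, in the sense of smoothed analysis [21], are known for linear programs [12]. A nonlinear system over $N$ stages can have exponentially many branches of trajectories, and some of them may miss the target by exponentially small amounts.

The same issue limits global methods. The scheme of Bienstock and Muñoz [4] satisfies the constraints to a tolerance $\epsilon$, at a cost polynomial in $1/\epsilon$. The complexity bounds of Zhang and Sun [23] are also polynomial in $1/\epsilon$, and they assume that exact penalty weights are given. Akian, Gaubert and Liu [1] improve the dependence on accuracy under strong concavity and regularity assumptions on the value functions.

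This paper makes three contributions. Throughout, the dimensions are fixed, the data satisfy Assumption 2.1, and the problem is randomly perturbed as in Assumption 2.2.

First, we prove that a polynomial weight is globally exact with high probability (Theorem 3.8). If the perturbed problem is feasible, every global minimizer of the penalized cost has zero virtual control and zero virtual buffer. If it is infeasible, every trajectory violates the constraints by at least an inverse polynomial. The system may be unstable or have a single input, and both endpoints may be prescribed exactly. The proof also shows that the linearization along the optimal trajectory is uniformly controllable.

Second, when the constraints admit convex models (Assumption 2.5), we give a variant of `SCvx` that converges to the global solution of the perturbed problem from any initial guess, with high probability (Theorem 4.4). Its trust region is halved at every succession, and each succession solves polynomially many convex programs. The limit satisfies the nonlinear dynamics exactly.

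Third, we delimit the result. Even after perturbation, a trajectory with exponentially small virtual control can lie far from every feasible one, so exactness cannot be deduced from an error bound. If only the input matrices are left unperturbed, the required weight can be exponential almost surely.

Section 2 formulates the problem and the algorithm. Section 3 proves exactness, and Section 4 proves the convergence rate. Section 5 contains the examples, and Section 6 concludes.

## 2. Successive Convexification

### 2.1. Problem Formulation

Let $z_i=(x_i,u_i)\in\mathbb R^n\times\mathbb R^m$ for $i=1,\dots,N$, where $n,m\ge1$. Put $n_z=n+m$, $d=n+1$ and $\mathcal Q=[-4,4]^{n_z}$. The symbol $|\cdot|$ denotes the Euclidean norm and its operator norm.

The data are dynamics $f_i$, costs $\phi_i$ and path constraints $s_{i1},\dots,s_{iq}$, all defined on $\mathcal Q$. The boundary conditions are nonempty compact sets $X_1,X_N\subset[-1,1]^n$, which may be single points. Let
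$$Z=\{z\in\mathcal Q^N:\ x_1\in X_1,\ x_N\in X_N\}.$$

**Assumption 2.1 (Regularity).** We have $N>6d^2$, and there is $M\ge1$ such that the following hold on $\mathcal Q$.

- (a) The derivatives of $f_i$ and $\phi_i$ are bounded by $M$ and are $M$-Lipschitz, and $|\phi_i|\le M$.
- (b) The matrix $\partial_xf_i$ is invertible, and its inverse has norm at most $M$.
- (c) Each $s_{ij}$ is $M$-Lipschitz. For each $i$, these functions include $y\mapsto\pm y_l-1$ for $l=1,\dots,n_z$.

Condition (b) is natural for a sampled differential equation, where $\partial_xf_i$ is a state transition matrix. Condition (c) says that the variables have been scaled and that their bounds are listed among the constraints. Other state and control sets can be imposed through their distance functions.

**Assumption 2.2 (Perturbation).** Let $0<\sigma\le1$. The entries of $B_i\in\mathbb R^{n\times m}$, $b_i\in\mathbb R^n$ and $\xi_i=(\xi_i^x,\xi_i^u)\in\mathbb R^{n_z}$ are uniform on $[-\sigma,\sigma]$. The numbers $t_{ij}$ are uniform on $[0,\sigma]$. All are independent, and their values are known to the solver.

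**Problem 2.3 (Perturbed Non-Convex Optimal Control Problem).** Over $z\in Z$, minimize
$$C(z)=\sum_{i=1}^N\big(\phi_i(z_i)+\xi_i^Tz_i\big)$$
subject to
$$v_i(z):=x_{i+1}-f_i(z_i)-B_iu_i-b_i=0\quad(i<N),\qquad s_{ij}(z_i)\le t_{ij}\quad(\text{all }i,j).$$

Our bounds are polynomial in $1/\sigma$, so they remain polynomial when $\sigma$ is any fixed negative power of $N$. On a fixed time interval, the perturbation can thus be smaller than the order of accuracy of the integrator.

Put $\Omega=N(M+4n_z)+1$, so that $|C|\le\Omega-1$ on $Z$. Let $C^*$ be the optimal value of Problem 2.3, with the convention that $C^*=\Omega$ if the problem is infeasible.

The vector $v_i(z)$ is the virtual control that $z$ requires. The total virtual control and the total virtual buffer are
$$V_c(z)=\sum_{i<N}\|v_i(z)\|_1,\qquad V_b(z)=\sum_{i,j}\max\big(0,s_{ij}(z_i)-t_{ij}\big).$$
We write $V=V_c+V_b$.

**Problem 2.4 (Penalty Problem).** Minimize $J(z)=C(z)+\lambda V(z)$ over $z\in Z$.

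### 2.2. The Global `SCvx` Algorithm

The next assumption is used only by the algorithm.

**Assumption 2.5 (Convex Models).** The sets $X_1$ and $X_N$ are convex. Each $s_{ij}$ is either a finite convex function on $\mathbb R^{n_z}$ or has an $M$-Lipschitz gradient on $\mathcal Q$.

Let $\lambda\ge1$. Write $J(z)=\sum_{i<N}J_i(z_i,z_{i+1})$, placing the terms of stage $N$ in $J_{N-1}$. For $c\in\mathcal Q^2$, let $L_i^c$ be the usual `SCvx` model of $J_i$ at $c$. That is, the cost, the dynamics and the non-convex constraints are linearized at $c$, the last two inside the penalty terms. The model is finite and convex, and Taylor's theorem gives
$$|J_i(w)-L_i^c(w)|\le\rho\|w-c\|_\infty^2\quad(w\in\mathcal Q^2),\qquad \rho=\lambda Mn_z(n+q+1).\tag{2.1}$$

**Algorithm 2.6 (Global `SCvx`).** Choose any $z^0\in Z$, a weight $\lambda$ and a positive integer $\ell$. Put $r^0=8$ and $\vartheta=2^{n_z}/\ell$. At succession $k$, let
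$$\mathcal T=\{z\in Z:\|z-z^k\|_\infty\le r^k\}=\prod_i\mathcal T_i,\qquad \Delta=4\rho\,(r^k)^2,$$
and perform the following steps.

**Step 1 (convex subproblem).** Let $L_i$ be the model at $(z_i^k,z_{i+1}^k)$, and let $L=\sum_iL_i$. Compute a minimizer $\hat z$ of $L$ over $\mathcal T$. Also compute costates $\pi_i$, with $\pi_1=\pi_N=0$, such that $(\hat z_i,\hat z_{i+1})$ minimizes
$$L_i(y,y')+\pi_i^Ty-\pi_{i+1}^Ty'$$
over $\mathcal T_i\times\mathcal T_{i+1}$. Let $A_i(y,y')$ be $\pi_i^Ty-\pi_{i+1}^Ty'$ minus this minimum value.

**Step 2 (cells).** Let $\mathcal S=\{z\in\mathcal T:L(z)\le L(\hat z)+2N\Delta\}$. At each stage $i$, do the following for $l=1,\dots,n_z$.

- Choose a nonzero vector $g_l$ orthogonal to $e_1,\dots,e_{l-1}$.
- Compute a maximizer $z^{l,+}$ and a minimizer $z^{l,-}$ of $g_l^Tz_i$ over $\mathcal S$.
- Put $e_l=z_i^{l,+}-z_i^{l,-}$ if the two extreme values differ, and $e_l=g_l$ otherwise.
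- Divide the range of $g_l^Tz_i$ on $\mathcal S$ into $\ell$ equal closed intervals.

A *cell* is a nonempty subset of $\mathcal T_i$ obtained by prescribing one of these intervals for each $g_l^Ty$. Select a reference point in every cell.

**Step 3 (shortest path).** For cells $Q$ at stage $i$ and $Q'$ at stage $i+1$, let $c$ be their pair of reference points. Give the edge $(Q,Q')$ the length $\min_{Q\times Q'}(L_i^c+A_i)$. Find a shortest path from stage $1$ to stage $N$, and let $(y_i^+,y_{i+1}^-)$ be the minimizer on its $i$th edge.

**Step 4 (splicing).** For $1<i<N$, find $w^i,\bar w^i\in\mathcal S$ such that
$$y_i^+-y_i^-=\vartheta\,(w_i^i-\bar w_i^i).$$
Put $\zeta_j^i=(w_j^i,w_{j+1}^i)$ for $j<i$, and $\zeta_j^i=(\bar w_j^i,\bar w_{j+1}^i)$ for $j\ge i$. Define
$$(z_j^{k+1},z_{j+1}^{k+1})=\frac{(y_j^+,y_{j+1}^-)+\vartheta\sum_{i=2}^{N-1}\zeta_j^i}{1+(N-2)\vartheta},\qquad r^{k+1}=\frac{r^k}{2}.\tag{2.2}$$

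Lemma 4.1 shows that these steps are well defined. As in [19], convex programs are solved to optimality, and we assume that the solver also returns multipliers.

### 2.3. Comparison with `SCvx` and Dynamic Programming

Step 1 is an ordinary `SCvx` subproblem. Here its solution is used to price and shape a dynamic programming search over the whole trust region.

Dynamic programming on shrinking grids goes back to [14]. Rounding to a uniform grid creates virtual control proportional to the mesh width, whereas we need an error proportional to $(r^k)^2$. The adapted cells and the splicing step achieve this with a number of cells that does not grow with $k$. The vectors $e_l$ play the role of a barycentric spanner [2].

## 3. Global Exactness

Virtual control can be replaced by real control wherever the linearized system is controllable. The perturbation does not make every trajectory controllable, as Section 5 shows. We therefore prove that the *minimizer* avoids the singular ones.

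The argument combines two ideas from geometric control. Singular trajectories of generic systems have corank one [10]. Reachable sets with interior balls have bounded perimeter [8, 9]. We prove the quantitative discrete-time statements that we need, and apply the perimeter estimate to the epigraph of the optimal value as a function of one offset $b_i$. That estimate is unaffected by the number of branches of trajectories.

Assumptions 2.1 and 2.2 hold throughout this section. We write $A\lesssim A'$ if $A\le(2Mq/\sigma)^{a'}A'$ for some $a'$ that depends only on $n$ and $m$. For example, $\Omega\lesssim N$. Fix $\eta\in(0,1)$, and define
$$\Lambda=\Big(\frac{2Mq}{\sigma}\Big)^a\frac N\eta,\qquad \mu=\Lambda^2,\qquad \bar\lambda=\Lambda^{4n+15},\tag{3.1}$$
$$\delta=\Lambda^{-1},\quad r=\Lambda^{-2},\quad \theta=\Lambda^{-2n-4},\quad \beta=\Lambda^{-4n-10},\quad \gamma=\Lambda^{-4n-12}.$$

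The exponent $a=a(n,m)$ is taken sufficiently large, and the exponents implied by $\lesssim$ never depend on it. We may therefore assume that $\Lambda$ exceeds any given quantity that is $\lesssim N$. We may also assume that any given probability that is $\lesssim N/\Lambda$ is at most $\eta/3$. Both conventions are used finitely many times.

### 3.1. Singular Trajectories

A *segment* is a set $I$ of $T$ consecutive indices in $\{1,\dots,N-1\}$. It is a *block* if $T=3d$ and a *window* if $T=6d^2$. Only these two lengths occur. Let $e$ be the last index of $I$, and let $p=mT$.

A sequence $y\in\mathcal Q^I$ determines the $T-1$ virtual controls $v_j$ with $j\in I\setminus\{e\}$. We call $y$ *$h$-consistent* if each of them has norm at most $h$.

For $w\in\mathbb R^p$, define $y[w]$ by adding $w$ to the controls and propagating the dynamics, keeping the first state and these virtual controls unchanged. Let $E_y(w)\in\mathbb R^d$ be the change, from $y$ to $y[w]$, in the vector
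$$\Big(f_e(y_e)+B_eu_e,\ \sum_{j\in I}\big(\phi_j(y_j)+\xi_j^Ty_j\big)\Big).$$

By the chain rule, $E_y'(w)=G(y[w])$. Here $G(y)$ is the $d\times p$ matrix whose $j$th group of $m$ columns is
$$\Phi_j\begin{pmatrix}\partial_uf_j(y_j)+B_j\\ \partial_u\phi_j(y_j)+(\xi_j^u)^T\end{pmatrix},\qquad \Phi_j=D_e\cdots D_{j+1},\qquad D_l=\begin{pmatrix}\partial_xf_l(y_l)&0\\ \partial_x\phi_l(y_l)+(\xi_l^x)^T&1\end{pmatrix}.\tag{3.2}$$
The first $n$ rows of $G(y)$ form the *controllability matrix* $G^x(y)$. We write $\operatorname{sv}_j$ for the $j$th largest singular value.

Since $T\le6d^2$, there is a deterministic $K\ge M$ with $K\lesssim1$ and the following properties.

- The norms of $\Phi_j$, $\Phi_j^{-1}$ and $G$ are at most $K$.
- The maps $y\mapsto G(y)$ and $y\mapsto v_j(y)$ are $K$-Lipschitz.
- If $\|y\|_\infty\le3$, then $y[w]$ is defined for $|w|\le1/K$, and both $y[w]$ and $G(y[w])$ are $K$-Lipschitz in $w$.

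**Lemma 3.1.** *Fix a segment, a sequence $y\in\mathcal Q^I$, a set of $c\le2d$ constraint indices $(i,j)$ with $i\in I$, a number $l\in\{1,2\}$, and $h>0$. Consider the event that $y$ is $h$-consistent, that $\operatorname{sv}_{d+1-l}G(y)\le h$, and that $|s_{ij}(y_i)-t_{ij}|\le h$ for the chosen indices. Its probability is*
$$\lesssim h^{\,n(T-1)+l(p-d)+c}.$$

*Proof.* We may assume $h\le1$. Given $B$ and $\xi$, the first condition involves only $b$ and has probability $\lesssim h^{n(T-1)}$. The third involves only $t$ and has probability $\lesssim h^c$. The matrix $G(y)$ depends on neither $b$ nor $t$, so it remains to bound the probability of the second condition.

Condition on $\xi^x$. By (3.2), the $p$ columns of $G(y)$ are independent. Each has norm at most $K$ and density at most $(K/2\sigma)^d$.

If $\operatorname{sv}_{d+1-l}G(y)\le h$, some $d\times l$ matrix $\Pi$ with orthonormal columns satisfies $|\Pi^TG(y)|\le h$. Such matrices have an $h$-net of size $\lesssim h^{-ld}$, and some member of the net then satisfies $|\Pi^TG(y)|\le2Kh$. For a fixed member and a single column, this has probability $\lesssim h^l$. Independence and a union bound give $\lesssim h^{lp-ld}$. ∎

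**Lemma 3.2 (Generic Geometry).** *Outside an event of probability at most $\eta/3$, the following hold.*

- *(G1) On every block, every $\delta$-consistent sequence satisfies $\operatorname{sv}_nG\ge\delta$.*
- *(G2) On every block, any family of $\theta$-consistent sequences with $\operatorname{sv}_dG\le\theta$ and mutual distances greater than $2\theta$ has at most $\Lambda\theta^{-(2n+1)}$ members.*
- *(G3) On every window, every $\delta$-consistent sequence with $|s_{ij}(y_i)-t_{ij}|\le\delta$ for at least $2d$ pairs $(i,j)$ satisfies $\operatorname{sv}_dG\ge\delta$.*

*Proof.* Fix a segment and a deterministic $h$-net of $\mathcal Q^I$ with $\lesssim h^{-(n+m)T}$ points. Moving a sequence to its nearest net point changes each quantity in Lemma 3.1 by at most $Kh$. The expected number of net points satisfying the conditions of that lemma, with $2Kh$ in place of $h$, is
$$\lesssim h^{-n-p+l(p-d)+c}.\tag{3.3}$$

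For (G1), take $h=\delta$, $l=2$ and $c=0$. The exponent in (3.3) is $p-n-2d$, which is at least $1$ because $p\ge3d$. Thus failure has probability $\lesssim\delta$.

For (G2), take $h=\theta$, $l=1$ and $c=0$. The exponent is $-(2n+1)$. Distinct members of the family have distinct nearest net points. By Markov's inequality, failure has probability $\lesssim1/\Lambda$.

For (G3), take $h=\delta$, $l=1$ and $c=2d$. The exponent is $1$, and there are at most $(Tq)^{2d}\lesssim1$ choices of indices.

There are at most $N$ blocks and $N$ windows, so the total failure probability is $\lesssim N/\Lambda$. ∎

### 3.2. Interior Balls

Near a critical point of corank one, either a map is nearly critical along an entire fiber, or its image contains a ball touching the critical value.

**Lemma 3.3 (Interior Ball).** *Let $E$ map the closed ball $\{|w|\le r\}\subset\mathbb R^p$ to $\mathbb R^d$, with $E(0)=0$ and a $K$-Lipschitz derivative. Suppose that $\operatorname{sv}_nE'(0)\ge\delta$, and that $\nu^TE'(0)=0$ for a unit vector $\nu$. Assume $r\le\delta/(2K)$ and $\theta\le r/16$, and put $R=\theta^2/(16K)$. Then at least one of the following holds.*

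- *(i) The image of $E$ contains the open ball of radius $R$ centered at $R\nu$ or at $-R\nu$.*
- *(ii) There are at least $(r/16\theta)^{p-n}$ points, at mutual distances greater than $2\theta$, where $\operatorname{sv}_dE'<\theta$.*

*Proof.* We use a standard consequence of the contraction principle. If $\Psi(0)=0$ and $|\Psi'-\mathrm{Id}|\le1/2$ on a closed ball about $0$, then $\Psi$ is injective with a $2$-Lipschitz inverse, and its image contains the closed ball of half the radius.

Write $w=(\alpha,\omega)$, where $\omega$ lies in the $(p-n)$-dimensional kernel of $E'(0)$ and $\alpha$ lies in its orthogonal complement. Write $E=(g,h)$, where $h=\nu^TE$ and $g$ is the component orthogonal to $\nu$.

The matrix $S=\partial_\alpha g(0)$ satisfies $|S^{-1}|\le1/\delta$. The fact above therefore applies to $\Psi(\alpha,\omega)=(S^{-1}g,\omega)$. Let $\psi$ be its inverse on the ball of radius $r/2$, and put $H=h\circ\psi$. Then
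$$E(\psi(\alpha,\omega))=(S\alpha,H(\alpha,\omega)).$$
Since $h'(0)=0$, we have $|H(\alpha,0)|\le2K|\alpha|^2$, and $H$ is Lipschitz with constant $2Kr\le\delta$.

Suppose first that $\operatorname{sv}_dE'(\psi(0,\omega))<\theta$ for all $|\omega|\le r/8$. A maximal subset of this ball with mutual distances greater than $2\theta$ has at least $(r/16\theta)^{p-n}$ points. The map $\psi$ preserves the component $\omega$, so (ii) holds.

Otherwise, $\operatorname{sv}_dE'(w_0)\ge\theta$ at some $w_0=\psi(0,\omega_0)$ with $|\omega_0|\le r/8$. Apply the same fact on the orthogonal complement of $\ker E'(w_0)$. It shows that $E$ attains every value within $\theta^2/(4K)=4R$ of $E(w_0)$ at a point within $\theta/(2K)$ of $w_0$.

Hence there is a point $w_1$, within $\theta/(2K)$ of $w_0$, with $g(w_1)=0$ and $|h(w_1)|\ge4R$. It has the form $\psi(0,\omega_1)$ with $|\omega_1|\le r/4$. After changing the sign of $\nu$ if necessary, $H(0,\omega_1)\ge4R$.

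Now let $(y,c)$ lie in the open ball with center $(0,R)$ and radius $R$. Then $|y|<R$, $0<c<2R$ and $|y|^2<2Rc$. The vector $\alpha=S^{-1}y$ satisfies $|\alpha|\le|y|/\delta\le r/4$, and
$$H(\alpha,0)\le\frac{2K|y|^2}{\delta^2}\le\frac{\theta^2c}{4\delta^2}\le c,\qquad H(\alpha,\omega_1)\ge4R-|y|>c.$$
By the intermediate value theorem, $H(\alpha,\tau\omega_1)=c$ for some $\tau\in[0,1]$. This proves (i). ∎

The next lemma says that such balls can rarely touch a graph with a nearly horizontal normal. No Lipschitz constant of the function enters the bound.

**Lemma 3.4 (Steep Points).** *Let $W:\mathbb R^n\to\mathbb R$ be continuous, and let $0<R\le1$. Let $\Gamma$ be the set of $b\in[-1,1]^n$ with $|W(b)|\le\Omega$ that have the following property: for some unit vector $\nu\in\mathbb R^d$ with $|\nu_d|\le\beta$, the open ball with center $(b,W(b))+R\nu$ and radius $R$ lies in the epigraph of $W$. Then*
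$$\operatorname{vol}\Gamma\le d\,6^n(2\Omega+4)\,\beta/R.$$

*Proof.* The set $\Gamma$ is closed. Let $U_s$ be the union of the open balls of radius $s$ about all the centers just described. We use Kneser's inequality [15]:
$$\operatorname{vol}U_s\le(s/R)^d\operatorname{vol}U_R\qquad(s\ge R).$$
For finitely many centers, it follows by scaling inside each Voronoi cell, which is convex and contains its center. The general case follows by exhausting a countable dense set of centers.

Let $\varepsilon>0$ and $s=(R^2+2R\beta\varepsilon+\varepsilon^2)^{1/2}$. If $b\in\Gamma$ and $0<h<\varepsilon$, the point $(b,W(b)-h)$ belongs to $U_s$. It lies below the graph, so it does not belong to $U_R$. Therefore
$$\varepsilon\operatorname{vol}\Gamma\le\big((s/R)^d-1\big)\operatorname{vol}U_R.$$
Dividing by $\varepsilon$ and letting $\varepsilon\to0$ gives $\operatorname{vol}\Gamma\le(d\beta/R)\operatorname{vol}U_R$. Finally, $U_R\subset[-3,3]^n\times[-\Omega-2,\Omega+2]$. ∎

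### 3.3. Removal of the Virtual Terms

We first give the two virtual terms different weights. Let
$$P(z)=C(z)+\mu V_b(z)+\bar\lambda V_c(z).$$
A *low minimizer* is a global minimizer $z$ of $P$ over $Z$ with $P(z)\le\Omega$. Such a point satisfies $\mu V_b+\bar\lambda V_c\le2\Omega\le\Lambda$. Together with Assumption 2.1(c), this gives
$$V_b(z)\le\delta,\qquad V_c(z)\le\theta,\qquad \|z\|_\infty\le3.\tag{3.4}$$

**Lemma 3.5 (Controllability at the Minimizer).** *Outside an event of probability at most $2\eta/3$, every low minimizer satisfies $\operatorname{sv}_nG^x\ge\gamma$ on every window.*

*Proof.* For a block with last index $e$, regard $\min_ZP$ as a function $W$ of $b_e\in\mathbb R^n$, with all other random data fixed. This function is continuous. Let $\Gamma_e$ be its set from Lemma 3.4, with $R=\theta^2/(16K)$.

The condition $b_e\in\Gamma_e$ is closed in the random data. By Lemma 3.4, its conditional probability is $\lesssim N\beta/R\lesssim N\Lambda^{-2}$. Summing over the blocks gives a probability $\lesssim(N/\Lambda)^2$, which is at most $\eta/3$. We exclude this event and the event of Lemma 3.2.

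Let $z$ be a low minimizer, and divide a given window into $2d$ disjoint blocks. By (3.4), the restriction of $z$ to any segment is $\theta$-consistent.

*Case 1: each block contains a pair $(i,j)$ with $s_{ij}(z_i)-t_{ij}\ge-\delta$.* By (3.4), these $2d$ differences have absolute value at most $\delta$. Property (G3) gives $\operatorname{sv}_nG^x\ge\operatorname{sv}_dG\ge\delta\ge\gamma$ on the window.

*Case 2: on some block, all constraints have slack greater than $\delta$.* Let $y$ be the restriction of $z$ to this block, and let $e$ be its last index. Write $E_y=(E^x,E^c)$ for the state and cost components.

For $|w|\le r$, replace $y$ by $y[w]$ within $z$, and replace $b_e$ by $b_e-E^x(w)$. All virtual controls are unchanged, as are $x_1$ and $x_N$. The constraints on the block remain satisfied, since $MKr\le\delta$. Thus $P$ changes by exactly $E^c(w)$, and
$$\big(b_e-E^x(w),\ W(b_e)+E^c(w)\big)\in\operatorname{epi}W\qquad(|w|\le r).\tag{3.5}$$

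A point on a graph is not interior to the epigraph. Hence $G(y)=E_y'(0)$ is not surjective, and $\nu^TG(y)=0$ for some unit vector $\nu$. By (G1), Lemma 3.3 applies to $E_y$.

Alternative (ii) of that lemma would produce $\theta$-consistent sequences $y[w]$ with $\operatorname{sv}_dG<\theta$, at mutual distances greater than $2\theta$. Since $p-n\ge2n+3$, their number would be at least
$$\Big(\frac r{16\theta}\Big)^{2n+3}=\frac{\Lambda^2}{16^{2n+3}}\,\theta^{-(2n+1)}>\Lambda\theta^{-(2n+1)}.$$
This contradicts (G2), so alternative (i) holds.

By (3.5), the epigraph of $W$ therefore contains an open ball of radius $R$ touching $(b_e,W(b_e))$. The last component of its unit normal there has absolute value $|\nu_d|$. Since $b_e\notin\Gamma_e$, we conclude that $|\nu_d|>\beta$.

For any unit vector $\chi\in\mathbb R^n$, the component of $(\chi,0)$ orthogonal to $\nu$ has norm at least $|\nu_d|$. By (G1),
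$$|G^x(y)^T\chi|=|G(y)^T(\chi,0)|\ge\delta\beta.$$
The controllability matrix of the window contains the columns of $G^x(y)$, multiplied by a product of state Jacobians whose inverse has norm at most $K$. Its $n$th singular value is thus at least $\delta\beta/K\ge\gamma$. ∎

**Lemma 3.6 (Zero Virtual Control).** *Whenever the conclusion of Lemma 3.5 holds, every low minimizer satisfies $V_c=0$.*

*Proof.* Suppose that a low minimizer $z$ has nonzero virtual control. Since $N-1\ge6d^2$, there is a window $I$, with last index $e$, such that $v:=\sum_{j\in I}\|v_j(z)\|_1>0$.

Start from the first state of the window. Add $w$ to its controls, and apply the virtual controls $(1-\tau)v_j(z)$ for all $j\in I$. Let $X(\tau,w)$ be the resulting state at time $e+1$. By (3.4), this is a $C^1$ function near the origin, and
$$X(0,0)=x_{e+1},\qquad \partial_wX(0,0)=G^x,\qquad |\partial_\tau X(0,0)|\lesssim v.$$

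The matrix $G^x$ has a right inverse of norm at most $1/\gamma$. The implicit function theorem gives a curve $w(\tau)$ with $w(0)=0$, $X(\tau,w(\tau))=x_{e+1}$ and $|w'(0)|\lesssim v/\gamma$.

For small $\tau>0$, we obtain $z(\tau)\in Z$ that agrees with $z$ outside the window and satisfies $|z(\tau)-z|\lesssim\tau v/\gamma$. Its total virtual control is $V_c(z)-\tau v$. Only $6d^2$ stages change, so for some deterministic $K'\lesssim1$,
$$P(z(\tau))-P(z)\le\tau v\,(K'\mu/\gamma-\bar\lambda)=\tau v\,\Lambda^{4n+14}(K'-\Lambda)<0.$$
This contradicts minimality. ∎

The virtual buffer is removed by a quantitative form of the monotonicity argument in [11]. We use the Hardy–Littlewood maximal inequality in the following form. If $g:\mathbb R\to\mathbb R$ is monotone with total variation at most $D$, then for every $A>0$,
$$\operatorname{vol}\{\tau:\ |g(\tau')-g(\tau)|>A|\tau'-\tau|\text{ for some }\tau'\}\le2D/A.\tag{3.6}$$
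Indeed, each such $\tau$ lies in an open interval whose $|dg|$-measure exceeds $A$ times its length. Any finite family of intervals has a subfamily with the same union that covers no point more than twice.

**Lemma 3.7 (Price of the Virtual Buffer).** *Outside an event of probability at most $\eta/3$, every $z\in Z$ with $V_c(z)=0$ satisfies $C(z)+\mu V_b(z)\ge C^*$.*

*Proof.* Fix $B$, $b$ and $\xi$, and regard $C^*$ as a function of $t\in\mathbb R^{Nq}$. It is lower semicontinuous, nonincreasing in each coordinate, and takes values in $[-\Omega,\Omega]$. Let $\mathbf 1$ be the vector of ones. Call $t$ *bad* if $C^*(t+\tau\mathbf1)<C^*(t)-\mu\tau$ for some $\tau>0$.

By (3.6), on each line $t^\circ+\tau\mathbf1$ the bad parameters $\tau$ have measure at most $4\Omega/\mu$. Every point of $[0,\sigma]^{Nq}$ lies on such a line with $t^\circ$ in one of the $Nq$ faces $\{t_{ij}=0\}$, and this parametrization has unit Jacobian. Thus $t$ is bad with probability at most
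$$\frac{4Nq\,\Omega}{\mu\sigma}\lesssim(N/\Lambda)^2.$$
If $t$ is not bad and $V_c(z)=0$, then $C(z)\ge C^*(t+V_b(z)\mathbf1)\ge C^*(t)-\mu V_b(z)$. ∎

These lemmas combine to give the main result.

**Theorem 3.8 (Polynomial Global Exactness).** *There is an exponent $a$, depending only on $n$ and $m$, with the following property. Suppose that Assumptions 2.1 and 2.2 hold. Let $\eta\in(0,1)$, and put*
$$\Lambda=(2Mq/\sigma)^a\,N/\eta,\qquad \bar\lambda=\Lambda^{4n+15}.$$
*Then, with probability at least $1-\eta$,*
$$C(z)+\bar\lambda V(z)\ge C^*\qquad\text{for all }z\in Z,\tag{3.7}$$
*and the following statements hold.*

- *(a) If Problem 2.3 is feasible, then for every $\lambda>\bar\lambda$, Problems 2.3 and 2.4 have the same global minimizers.*
- *(b) Along every global solution of Problem 2.3, the controllability matrix of any $6(n+1)^2$ consecutive transitions has $n$th singular value at least $\Lambda^{-4n-12}$.*
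- *(c) If Problem 2.3 is infeasible, then $V(z)\ge1/\bar\lambda$ for all $z\in Z$.*

*Proof.* Exclude the events of Lemmas 3.5 and 3.7, and let $z$ minimize $P$ over the compact set $Z$. If $P(z)>\Omega$, then $P(z)\ge C^*$. Otherwise $z$ is a low minimizer. Lemma 3.6 then gives $V_c(z)=0$, and Lemma 3.7 gives $P(z)\ge C^*$.

Thus $P\ge C^*$ on $Z$. Since $\mu\le\bar\lambda$, this implies (3.7).

For (a), note that $J\ge C^*+(\lambda-\bar\lambda)V$ on $Z$, while $J=C^*$ at every global solution of Problem 2.3. Every such solution is a low minimizer, so (b) follows from Lemma 3.5. For (c), use $C^*=\Omega$ and $C\le\Omega-1$ in (3.7). ∎

Theorem 3.8 concerns global minimizers. The penalized cost may still have infeasible local minimizers, and the original `SCvx` iteration may stop at one. Algorithm 2.6 is designed to avoid this.

## 4. Global Convergence Rate

Assumptions 2.1, 2.2 and 2.5 hold throughout this section. The first two lemmas are deterministic and concern a single succession.

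**Lemma 4.1.** *The steps of Algorithm 2.6 are well defined, and $z^{k+1}\in\mathcal T$. Every cell has $\infty$-norm diameter at most $2\vartheta r^k$.*

*Proof.* Consider Step 1. The models are finite convex functions, so optimality of $\hat z$ gives subgradients $(\alpha_i,\alpha_i')\in\partial L_i(\hat z_i,\hat z_{i+1})$ such that $-\alpha_i-\alpha'_{i-1}$ is normal to $\mathcal T_i$ at $\hat z_i$. Here $\alpha_N=\alpha'_0=0$. The choice $\pi_i=\alpha'_{i-1}$ for $1<i<N$ has the required property. These costates are the multipliers of the constraints that identify the two copies of $z_i$ when the stages are separated.

Next, let $y$ and $y'$ lie in one cell at stage $i$. The vectors $e_l$ form a basis, because $g_l^Te_l>0$ and $g_l^Te_j=0$ for $j<l$. Write $y-y'=\sum_lc_le_l$, and let $\omega_l$ be the length of the range of $g_l^Tz_i$ on $\mathcal S$.

If $\omega_l=0$, then $g_l$ is orthogonal to $y-y'$ and to every $e_j$ with $j\ne l$. For $j>l$, this holds because $e_j$ is either a difference of stage-$i$ components of points of $\mathcal S$, or equals $g_j$, which is orthogonal to $e_l=g_l$. Thus $c_l=0$.

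If $\omega_l>0$, then $g_l^Te_l=\omega_l$, and $|g_l^Te_j|\le\omega_l$ whenever $c_j\ne0$. Since $|g_l^T(y-y')|\le\omega_l/\ell$, we obtain
$$|c_l|\le1/\ell+\sum_{j>l}|c_j|.$$
It follows that $\sum_l|c_l|\le\vartheta$.

Form $w\in\mathcal S$ by giving weight $|c_l|/\vartheta$ to $z^{l,\operatorname{sign}c_l}$ and the remaining weight to $\hat z$. Form $\bar w$ with the opposite signs. Then $y-y'=\vartheta(w_i-\bar w_i)$. This gives both the diameter bound and the trajectories needed in Step 4.

Finally, for $1<j<N$, formula (2.2) assigns two values to $z_j^{k+1}$. Their numerators differ by $y_j^+-y_j^-+\vartheta(\bar w_j^j-w_j^j)=0$, so the values agree. Each $z_j^{k+1}$ is a convex combination of points of $\mathcal T_j$. ∎

**Lemma 4.2 (Global Step).** *If $N\vartheta\le1$, then $J(z^{k+1})\le\min_{\mathcal T}J+10N^2\vartheta\Delta$.*

*Proof.* By Step 1,
$$L_i+A_i\ge0\ \text{ on }\mathcal T_i\times\mathcal T_{i+1},\qquad \sum_iA_i(z_i,z_{i+1})=-L(\hat z)\ \text{ for all }z.\tag{4.1}$$
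Let $z^\circ$ minimize $J$ over $\mathcal T$. Since $|J-L|\le N\Delta$ on $\mathcal T$, we have $z^\circ\in\mathcal S$. Its components therefore determine a path of cells. By (2.1) and Lemma 4.1, the length $Y$ of the shortest path satisfies
$$Y\le J(z^\circ)-L(\hat z)+N\vartheta^2\Delta.\tag{4.2}$$

Let $F_j=L_j^c+A_j$ be the convex function on the $j$th edge of the shortest path. By (2.1), it differs from $L_j+A_j$ by at most $2\Delta$ on $\mathcal T_j\times\mathcal T_{j+1}$. In particular, $Y\ge-2N\Delta$.

Along any member of $\mathcal S$, the nonnegative terms $L_j+A_j$ sum to at most $2N\Delta$. Each $\zeta^i$ is assembled from two members of $\mathcal S$, so $\sum_jF_j(\zeta_j^i)\le6N\Delta$.

Put $\tau=1/(1+(N-2)\vartheta)$, so that $1-\tau\le(N-2)\vartheta$. Convexity gives
$$\sum_jF_j(z_j^{k+1},z_{j+1}^{k+1})\le\tau Y+6(1-\tau)N\Delta\le Y+8N^2\vartheta\Delta.$$
Each new pair lies within $2r^k(1-\tau+\vartheta)\le2r^kN\vartheta$ of its reference pair in the $\infty$-norm. By (2.1) and (4.1),
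$$J(z^{k+1})-L(\hat z)\le Y+8N^2\vartheta\Delta+N^3\vartheta^2\Delta.$$
Combining this with (4.2) and $N\vartheta\le1$ proves the claim. ∎

The random linear cost isolates the minimizer. The following is a continuous analogue of the winner gap of Beier and Vöcking [3].

**Lemma 4.3 (Quadratic Growth).** *Fix $\lambda$, and put $\kappa=\sigma\eta/(16Nn_z)$. With probability at least $1-\eta$, the function $J$ has a unique minimizer $z^*$ on $Z$, and*
$$J(z)-J(z^*)\ge\kappa\|z-z^*\|_\infty^2\qquad(z\in Z).$$

*Proof.* Consider one scalar coordinate $z_{(l)}$ and its coefficient $\xi_{(l)}$. With all other data fixed, let $g(\xi_{(l)})=\min_ZJ$. This function is concave on $\mathbb R$, and its right derivative $g'$ takes values in $[-4,4]$.

Apply (3.6) to $g'$ with $A=1/(2\kappa)$. Except with probability $16\kappa/\sigma$, we have $|g'(\xi_{(l)}+h)-g'(\xi_{(l)})|\le|h|/(2\kappa)$ for all $h$. In that case, for every $z\in Z$ and every $h$,
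$$J(z)+hz_{(l)}\ge g(\xi_{(l)}+h)\ge\min_ZJ+hg'(\xi_{(l)})-\frac{h^2}{4\kappa}.$$
Optimizing over $h$ gives $J(z)-\min_ZJ\ge\kappa\,(z_{(l)}-g'(\xi_{(l)}))^2$. In particular, every minimizer has $z_{(l)}=g'(\xi_{(l)})$. A union bound over the $Nn_z$ coordinates finishes the proof. ∎

**Theorem 4.4 (Convergence to the Global Optimum).** *Suppose that Assumptions 2.1, 2.2 and 2.5 hold. Run Algorithm 2.6 with*
$$\lambda=\bar\lambda+1,\qquad \ell=\lceil160\cdot2^{n_z}N^2\rho/\kappa\rceil.$$
*For fixed $n$ and $m$, each succession uses a number of convex programs, first-order evaluations and arithmetic operations that is polynomial in $N$, $q$, $M$, $1/\sigma$ and $1/\eta$. With probability at least $1-2\eta$, the following hold for every initial guess $z^0\in Z$.*

- *(a) Problem 2.3 is feasible if and only if $J(z^1)<\Omega$.*
- *(b) If it is feasible, it has a unique global solution $z^*$, and for every $k\ge1$,*
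$$\|z^k-z^*\|_\infty\le8\cdot2^{-k},\qquad V(z^k)\le4^{-k},\qquad C(z^k)\le C^*+4^{-k}.$$

*Proof.* A succession solves $1+2n_zN$ convex programs over the whole horizon, and at most $2N\ell^{2n_z}$ convex programs in at most $2n_z$ variables. The remaining work consists of a shortest path in a layered graph and linear algebra. Since $\ell$ is polynomial in the stated quantities, so is the work.

Assume that the conclusions of Theorem 3.8 and Lemma 4.3 hold, and let $z^*$ minimize $J$. We show by induction that $\|z^k-z^*\|_\infty\le r^k$. This is clear for $k=0$. If it holds at $k$, then $z^*\in\mathcal T$, and Lemma 4.2 gives
$$J(z^{k+1})-J(z^*)\le40N^2\vartheta\rho\,(r^k)^2\le\kappa\,(r^{k+1})^2.$$
Quadratic growth completes the induction. Since $64\kappa\le1$, we also obtain $J(z^k)\le J(z^*)+4^{-k}$ for $k\ge1$.

By (3.7), $J\ge C^*+V$ on $Z$. If Problem 2.3 is infeasible, then $J(z^1)\ge\Omega$. If it is feasible, then $z^*$ is its unique global solution and $J(z^*)=C^*\le\Omega-1$. In that case
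$$C^*+V(z^k)\le J(z^k)\le C^*+4^{-k}.$$
Together with $C\le J$, this proves (a) and (b). ∎

## 5. Examples

Both examples have $n=m=1$, $N>24$, $X_1=X_N=\{0\}$ and
$$f_i(x,u)=\tfrac34x+g(u).$$
The only path constraints are the bounds in Assumption 2.1(c). The data are smooth and do not depend on $N$, so $M$ is an absolute constant.

**Lemma 5.1.** *Suppose that $|c_i^\pm\mp\frac14|\le\frac18$ for all $i<N$. Then there are signs $\varsigma_i$ such that the sequence $x_1=0$, $x_{i+1}=\frac34x_i+c_i^{\varsigma_i}$ satisfies $|x_i|\le1$ for all $i$ and $0<x_N\le2(3/4)^{N-1}$.*

*Proof.* Start from $\tilde x_N=(3/4)^{N-1}$ and work backward. Let $\varsigma_i$ be the sign of $\tilde x_{i+1}$, with either choice at zero, and put $\tilde x_i=\frac43(\tilde x_{i+1}-c_i^{\varsigma_i})$. By induction, $|\tilde x_i|\le\frac43(\frac14+\frac18)=\frac12$. The forward sequence is $x_i=\tilde x_i-(3/4)^{i-1}\tilde x_1$, which has the stated properties. ∎

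**Proposition 5.2 (No Polynomial Error Bound).** *Let $\sigma\le1/16$, and let $g$ be smooth with $g(u)=\pm\frac14+(u\mp\frac12)^2$ for $|u\mp\frac12|\le\frac14$. For every outcome of the perturbation, Problem 2.3 is feasible. Nevertheless, there is $z\in Z$ with $V(z)\le2(3/4)^{N-1}$ whose $\infty$-norm distance from the feasible set is at least $1/8$. All controllability matrices along $z$ vanish.*

*Proof.* The point $u_i^\pm=\pm\frac12-B_i/2$ is a critical point of $g(u)+B_iu$. It minimizes this function among all points within $1/8$ of it.

The numbers $c_i^\pm=g(u_i^\pm)+B_iu_i^\pm+b_i$ satisfy the hypothesis of Lemma 5.1. They have opposite signs, so an intermediate control keeps the state at zero. Hence the problem is feasible.

Let $z$ be the trajectory of Lemma 5.1, with $z_N$ reset to zero. Its only violation is in the last transition. Any controls within $1/8$ of those of $z$ produce a terminal state at least as large as the positive one in the lemma, so they are infeasible. Finally, $g'(u_i^\pm)+B_i=0$ at every transition. ∎

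The usual proof of exactness projects a nearly feasible point onto the feasible set. Proposition 5.2 shows that this argument cannot give Theorem 3.8. It also shows that part (b) of that theorem does not extend to all nearly feasible trajectories.

**Proposition 5.3 (Necessity of the Input Perturbation).** *Let $g$ be smooth with $g(u)=\pm\frac14$ for $\pm u\ge\frac14$. Let $\phi_i=\phi(u)\in[0,1]$ be smooth, equal to $1$ for $|u|\le\frac14$ and to $0$ for $|u|\ge\frac12$. Set $B_i=0$, and perturb all other data as in Assumption 2.2 with $\sigma=1/(16N)$. Then Problem 2.3 is feasible, and almost surely every $\lambda$ with $C+\lambda V\ge C^*$ on $Z$ satisfies*
$$\lambda\ge\tfrac14(4/3)^{N-1}.$$

*Proof.* Choosing $g(u_i)=-b_i$ gives a feasible trajectory. The random linear cost has absolute value at most $1/4$ whenever $\|z\|_\infty\le2$.

Controls with $|u_i|\ge1/4$ at every transition reach at most $2^{N-1}$ terminal states. Almost surely, none of these is zero. Every feasible trajectory therefore has a stage with $\phi=1$, and $C^*\ge3/4$.

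Apply Lemma 5.1 with $c_i^\pm=\pm\frac14+b_i$ and controls $u_i=\pm\frac12$, and reset $z_N$ to $(0,\frac12)$. The resulting point has $C\le1/4$ and $V\le2(3/4)^{N-1}$, which gives the bound. ∎

## 6. Conclusion

We have studied problems of fixed dimension with Lipschitz derivatives and an invertible state Jacobian, after a small independent perturbation at every stage. With high probability, a polynomial penalty weight removes the virtual control at the global optimum. When the constraints admit convex models, that optimum can be approached to within $\epsilon$ in $O(\log(1/\epsilon))$ successions of polynomial cost.

These results apply to the perturbed problem, and they do not assert that its solution is close to that of the unperturbed one. The exponents are large, so Algorithm 2.6 is a complexity result and is not proposed for onboard use. We have not determined the best exponent in Theorem 3.8, or whether a single perturbation shared by all stages would suffice.
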